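# The Effect of ℓ-Diversity on the Homogeneity of a Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table is ℓ-diverse if, among the rows that share the same public entries, no sensitive value has relative frequency above 1/ℓ. The ℓ-Diversity problem asks to achieve this by suppressing few public entries. Let $t_{in}$ and $t_{out}$ be the numbers of different rows before and after suppression, ignoring the sensitive values. For k-Anonymity, some optimal solution always has $t_{out}\le t_{in}$. We ask what replaces this bound for ℓ-Diversity. We show that $O(t_{in}\,\ell\log\ell)$ different output rows suffice, however many sensitive values occur, and that this is tight for $2\le\ell\le 2^{t_{in}/4}$. For $\ell\ge\binom{t_{in}}{\lfloor t_{in}/2\rfloor}$, the worst case is exactly $2^{t_{in}}-1$. We also show that ℓ-Diversity is fixed-parameter tractable for $t_{in}$, with a doubly exponential dependence on the parameter. When ℓ is part of the input, such a dependence is necessary unless all of NP can be solved in $2^{n^{o(1)}}$ time. All lower bounds hold for binary public entries.

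## 1 Introduction

Suppose that a table of personal data contains only a few different rows. Anonymizing it means making rows look alike, so one expects the published table to contain even fewer. We investigate how far this expectation fails when the publisher must also protect a sensitive attribute.

For k-anonymity [16], which requires every row to occur at least k times, the expectation is justified. Bredereck, Nichterlein, Niedermeier, and Philip [3] introduced the numbers $t_{in}$ and $t_{out}$ of input and output row types. They showed that some solution with the fewest suppressions satisfies $t_{out}\le t_{in}$. This turns their $2^{t_{in}t_{out}}\cdot(nm)^{O(1)}$-time algorithm for $n\times m$ matrices into one with exponential part $2^{t_{in}^2}$. They also announced an extension to ℓ-diversity [14], without fixing a variant of that notion. Their journal version [4] extends the hardness results to ℓ-Diversity and the algorithm to p-Sensitivity, which asks only for p different sensitive values in each output type.

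We study the standard frequency variant of ℓ-diversity. It is NP-hard for every $\ell\ge3$ [17] and polynomial-time solvable for $\ell=2$ [12]. Dondi et al. [6] proved fixed-parameter tractability for the number of columns combined with the maximum number of different values in a column. Liang and Yuan [12] obtained a similar result for t-closeness [11]. We are not aware of earlier work determining how many output types an optimal ℓ-diverse table needs.

**Table 1.** Homogeneity in the two models, with $t=t_{in}$ and polynomial factors in running times omitted. The ℓ-Diversity column is proved here.

| | k-Anonymity [3] | ℓ-Diversity |
|---|---|---|
| Output types needed in the worst case | $t$ | $\Theta(t\ell\log\ell)$ for $2\le\ell\le2^{t/4}$ |
| | | $2^t-1$ for $\ell\ge\binom{t}{\lfloor t/2\rfloor}$ |
| Running time | $2^{O(t^2)}$ | $2^{O(t\cdot\min\{2^t,\ t\ell\log\ell\})}$ |
| Instances with $t=O(\log n)$ | quasi-polynomial | NP-hard (ℓ in the input) |

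**Our contributions.** Let $g(t,\ell)$ be the least number such that every feasible table with at most $t$ input types has an optimal solution with at most $g(t,\ell)$ output types. Our main result is that
$$g(t,\ell)=O(t\ell\log\ell)$$
for all $\ell\ge2$ (Theorem 1), with a matching lower bound for $\ell\le2^{t/4}$ (Theorem 3). For $\ell\ge\binom{t}{\lfloor t/2\rfloor}$, every nonempty set of input types may need its own output type (Theorem 2). In that range, even constant-factor approximations may need exponentially many output types (Proposition 1). Counting the sensitive value as part of the input type does not restore $t_{out}\le t_{in}$ either (Corollary 1).

The upper bound uses the pigeonhole method for sparse solutions of integer programs [7, 1, 2]. Applied directly, that method gives a bound that grows with the number of sensitive values, which may be as large as the number of rows. The new step is an exchange lemma showing that only $O(\ell)$ values per input type have to be tracked.

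On the algorithmic side, we obtain the running time in Table 1 (Theorem 4). We then show that, with ℓ in the input, the problem is NP-hard already for $t_{in}=O(\log n)$ (Theorem 5). Hence the $2^{O(t_{in}^2)}$ bound of [3] does not extend to this variant unless NP has quasi-polynomial-time algorithms.

**Preliminaries and basic observations.** Logarithms are binary, $[a]=\{1,\dots,a\}$, and $\ell\ge2$ is an integer. A *table* is an $n\times m$ matrix of public entries together with one sensitive *value* per row. It is *binary* if its public entries are. Suppression replaces a public entry by $\star$; values are never suppressed. The *type* of a row is its string of public entries. A row *matches* a type if suppression can turn it into that type.

A set of $r$ rows is *ℓ-diverse* if no value occurs in it more than $r/\ell$ times. Disjoint unions of ℓ-diverse sets are ℓ-diverse. A *solution* is a table obtained by suppression in which the rows of each type form an ℓ-diverse set. Its *cost* is its number of stars. A table is *feasible* if it has a solution.

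> **ℓ-Diversity**
> **Input:** A table and integers ℓ, $s$, and $t_{out}$.
> **Question:** Is there a solution of cost at most $s$ with at most $t_{out}$ types?

Setting $t_{out}=n$ removes the last restriction, and "optimal" always refers to this case.

For a nonempty set $S$ of input types, let $R(S)$ be the type that keeps the columns constant on $S$ and has stars elsewhere. Let $w(S)$ be its number of stars. In an optimal solution, an output type whose rows come from exactly the input types $S$ equals $R(S)$, since otherwise stars could be removed. Thus $g(t,\ell)\le2^t-1$.

A *block* is a set of between ℓ and $2\ell-1$ rows with pairwise different values. Blocks are ℓ-diverse. The following fact is standard.

**Lemma 1.** *Every nonempty ℓ-diverse set can be partitioned into blocks.*

*Proof.* Let the set have $r$ rows and put $u=\lfloor r/\ell\rfloor$. Each value occurs at most $u$ times. Sort the rows by value and deal them cyclically into $u$ parts. No part receives a value twice. Since $u\ell\le r\le u\ell+\ell-1$, each part receives between ℓ and $2\ell-1$ rows. ∎

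## 2 Parameter $t_{out}$

We first show how to reduce the number of output types of any solution, and then construct tables on which many output types are unavoidable.

**The upper bound.** Fix a solution of a table with $t$ input types, and put $L=2\ell$. A *shape* is a pair $(R,r)$, where $R$ is an output type of this solution and $\ell\le r<L$. A block may be given shape $(R,r)$ if it has $r$ rows and all of them match $R$. Its cost is then $r$ times the number of stars in $R$.

Call a vector $y$, indexed by shapes, *realizable* if the table can be partitioned into blocks of which $y_p$ are given shape $p$, for each $p$. Such a partition yields a solution whose cost is a linear function of $y$. By Lemma 1, our fixed solution arises in this way.

Among the finitely many realizable vectors, choose $y$ of minimum cost and, subject to this, of maximum Euclidean norm. Then:

$(*)$ There is no $d\ne0$ for which both $y+d$ and $y-d$ are realizable.

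Indeed, both would have minimum cost, and one would have larger norm than $y$.

Let $q$ be the number of nonzero entries of $y$. From a partition realizing $y$, select one block of each shape that occurs. Call these blocks $K_1,\dots,K_q$, and let $X$ be their union. We first identify rows of $X$ whose values we can afford to forget.

**Lemma 2.** *Let $X_i$ be the set of rows of input type $i$ in $X$. There is a set $F_i\subseteq X_i$ such that:*

*(a) fewer than $48L$ values occur in $X_i\setminus F_i$;*

*(b) every value occurs at most $|F_i|/(16L)$ times in $F_i$;*

*(c) for every value σ occurring in $F_i$, at most $|F_i|/8$ rows of $F_i$ lie in blocks containing σ.*

*Proof.* If fewer than $32L$ values occur in $X_i$, take $F_i=\emptyset$. Otherwise, let $c$ be the multiplicity of the $(32L)$th most frequent value in $X_i$. Form $F\subseteq X_i$ by keeping $c$ rows of each value that occurs more than $c$ times, and all rows of the other values. Then $|F|\ge32Lc$, and fewer than $32L$ values occur in $X_i\setminus F$.

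Call a value *bad* if more than $|F|/16$ rows of $F$ lie in blocks containing it. Each row of $F$ is counted for fewer than $L$ values, so fewer than $16L$ values are bad. Obtain $F_i$ from $F$ by deleting the rows with bad values. This gives (a).

At most $16Lc\le|F|/2$ rows are deleted, so $|F_i|\ge|F|/2\ge16Lc$. This gives (b). Finally, no value in $F_i$ is bad and $|F|/16\le|F_i|/8$, which gives (c). ∎

Call the rows in the sets $F_i$ *free* and the other rows of $X$ *fixed*. The *signature* $v_j$ of $K_j$ records its number of free rows of each input type, and its number of fixed rows for each pair (input type, value). By (a), we may regard all signatures as nonnegative integer vectors of dimension $D=48Lt$. The entries of each signature sum to less than $L$.

**Lemma 3.** *Let $\mu\in\{0,1,2\}^q$ satisfy $\sum_j\mu_jv_j=\sum_jv_j$. Then $X$ can be partitioned into blocks such that, for each $j$, exactly $\mu_j$ of them are given the shape of $K_j$.*

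*Proof.* Make $\mu_j$ empty copies of $K_j$. A copy has one *slot* for each row of $K_j$. The slot inherits the row's input type and whether it is fixed or free. A fixed slot also inherits the value. By the hypothesis, the fixed rows can be placed bijectively into the fixed slots, preserving type and value. Moreover, there are exactly $|F_i|$ free slots of type $i$.

We first place the free rows fractionally. Fix $i$ with $f=|F_i|>0$. A row of $F_i$ and a free slot of type $i$ are *compatible* if the slot's copy has no fixed slot with the row's value. By (c) and $\mu_j\le2$, each row is incompatible with at most $f/4$ slots. By (b), each slot is incompatible with at most $f/16$ rows.

We claim that the compatible pairs carry a fractional perfect matching with all weights at most $4/f$. Consider the usual matching network, with capacity 1 on the source and sink arcs and capacity $4/f$ on compatible pairs. Take a cut with row set $A$ on the source side and slot set $B$ on the sink side. Its capacity is
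$$(f-|A|)+(f-|B|)+\tfrac4f\,e(A,B),$$
where $e(A,B)$ counts compatible pairs. If $|A|+|B|\le f$, this is at least $f$. Otherwise, the larger of the two sets has more than $f/2$ elements, so every element of the other set has at least $f/4$ neighbors in it. The last term is then at least $\min\{|A|,|B|\}$, and again the capacity is at least $f$. The claim follows from the max-flow min-cut theorem.

Combine these matchings over all $i$. By (b), a slot receives weight at most $1/(4L)$ from the rows of any one value. Thus a copy receives weight at most $1/4$ from the free rows of any one value. It receives weight 0 if that value occupies one of its fixed slots.

Now form a second network. Each free row supplies one unit, and each copy demands its number of free slots. For each copy $K$ and each value σ absent from its fixed slots, add a node $(K,\sigma)$ with an arc of capacity 1 to $K$. Connect to $(K,\sigma)$ all free rows of value σ that match the output type in the shape of $K$.

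The fractional placement is a feasible flow in this network, so there is an integral feasible flow. Together with the fixed rows, it gives every copy the required number of rows. These rows have different values and match the required output type. ∎

The $2^q$ subset sums of $v_1,\dots,v_q$ must therefore be distinct. Otherwise, some nonzero $d\in\{-1,0,1\}^q$ has $\sum_jd_jv_j=0$. Apply Lemma 3 with $\mu=\mathbf 1+d$ and with $\mu=\mathbf 1-d$, leaving the blocks outside $X$ unchanged. This contradicts $(*)$. Consequently,
$$2^q\le\binom{qL+D}{D}\le\bigl(e(1+qL/D)\bigr)^D.$$
For $x=q/D$, we get $2^x\le eL(1+x)$. If $x\ge6$, then $1+x\le2^{x/2}$, and hence $x\le2\log(eL)\le2\log(6\ell)$. The bound $x\le2\log(6\ell)$ also holds if $x<6$. Thus
$$q\le2D\log(6\ell).\tag{1}$$
Since $D=96t\ell$, we have proved the following.

**Theorem 1.** *For every solution of a table with $t$ input types, there is a solution of no greater cost that uses at most $192\,t\ell\log(6\ell)$ of its output types and no others.*

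**Balanced tables.** Our lower bounds use *balanced* tables, in which exactly ℓ values occur, each in exactly $N$ rows. In such a table, every block contains each value once.

We describe these tables by a set $P$ of *labels*. Each row has a label. Each column is a set $B\subseteq P$, and a row has entry 1 in this column if its label lies in $B$, and 0 otherwise. Hence $t_{in}\le|P|$. We use $R(S)$ and $w(S)$ for sets of labels as well.

Let $n_\sigma(B)$ be the number of rows with value σ and label in $B$. For a list $\mathcal S=(S_1,\dots,S_N)$ of nonempty subsets of $P$, put
$$h_{\mathcal S}(B)=|\{j:S_j\cap B\neq\emptyset\}|,\qquad w(\mathcal S)=\sum_jw(S_j).$$
Call $\mathcal S$ *admissible* if $h_{\mathcal S}(B)\ge n_\sigma(B)$ for all $B\subseteq P$ and all σ. To obtain the *list of a solution*, split the rows of each output type into blocks by Lemma 1, and record the set of labels in each block.

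**Lemma 4.** *In a balanced table, every admissible list $\mathcal S$ yields a solution of cost $\ell\,w(\mathcal S)$. Conversely, the list $\mathcal S$ of any solution is admissible, and the solution costs at least $\ell\,w(\mathcal S)$. If the solution is optimal, then $\mathcal S$ minimizes $w$ among admissible lists, and the output types are exactly the types $R(S_j)$.*

*Proof.* Let $\mathcal S$ be admissible. For each σ, Hall's theorem matches the $N$ rows of value σ to the $N$ members of the list so that every row's label lies in its set. Suppress the ℓ rows matched to $S_j$ to $R(S_j)$.

Conversely, the rows counted by $n_\sigma(B)$ lie in different blocks, whose label sets all meet $B$. Every row of the $j$th block has at least the stars of $R(S_j)$. The last assertion follows from the first two. ∎

A list $\mathcal S^*$ and ℓ linear orders of $P$, not necessarily different, *generate* a balanced table as follows. The orders serve as the values. For each order σ and each member $S$ of $\mathcal S^*$, create a row of value σ whose label is the first element of $S$ in that order.

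The list $\mathcal S^*$ is admissible. If $B$ is a prefix of σ, then the first element of $S$ lies in $B$ exactly when $S$ meets $B$, so $n_\sigma(B)=h_{\mathcal S^*}(B)$. Hence every admissible list $\mathcal S$ satisfies
$$h_{\mathcal S}(B)\ge h_{\mathcal S^*}(B)\quad\text{whenever $B$ is a prefix of one of the orders.}\tag{2}$$

**Theorem 2.** *If $\ell\ge\binom t{\lfloor t/2\rfloor}$, then $g(t,\ell)=2^t-1$, and this is attained by a balanced binary table.*

*Proof.* The subsets of $P=[t]$ can be partitioned into $\binom t{\lfloor t/2\rfloor}$ chains [5]. So there are ℓ orders such that every subset is a prefix of one of them. Let $\mathcal S^*$ list every nonempty subset of $P$ once. Take the generated table, with one column for every $B\subseteq P$.

Column $B$ is nonconstant on $S$ exactly when $S$ meets both $B$ and $P\setminus B$. A nonempty set meets at least one of them. Therefore
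$$w(\mathcal S)=\sum_{B\subseteq P}\bigl(h_{\mathcal S}(B)+h_{\mathcal S}(P\setminus B)-N\bigr).$$
By (2) and Lemma 4, the list $\mathcal S$ of an optimal solution has $h_{\mathcal S}=h_{\mathcal S^*}$.

The number of members of $\mathcal S$ contained in a set $A$ is $N-h_{\mathcal S}(P\setminus A)$. By induction on $|A|$, these numbers determine the multiplicity of each set. Thus $\mathcal S$ contains every nonempty subset of $P$. Finally, the types $R(S)$ are different, since $R(S)$ has entry 1 precisely in the columns $B\supseteq S$. ∎

Approximation does not remove this growth. Fix $\rho\ge1$, let $P=\{0\}\cup[t-1]$, and put $r=\lfloor(t-1)/(4\rho)\rfloor$. We may assume $r\ge1$. Let $\mathcal S^*$ list the $N=\binom{t-1}r$ sets consisting of 0 and $r$ further labels. Again make every subset of $P$ a prefix, but use only the columns $\{1\},\dots,\{t-1\}$. The optimum is at most $\ell Nr$.

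Consider a solution of cost at most $\rho\ell Nr$. At least half of its blocks have at most $2\rho r\le(t-1)/2$ stars per row. By (2), every block contains label 0. So a block whose suppressed columns are indexed by $A\subseteq[t-1]$ has all its labels in $A\cup\{0\}$. By (2) applied to $[t-1]\setminus A$, there are at most $\binom{|A|}r$ such blocks. For $|A|\le(t-1)/2$, this is at most $2^{-r}N$. We obtain:

**Proposition 1.** *Let $\rho\ge1$ and $\ell\ge\binom t{\lfloor t/2\rfloor}$. There is a balanced binary table with at most $t$ input types on which every ρ-approximate solution has at least $2^{\lfloor(t-1)/(4\rho)\rfloor-1}$ output types.*

**Tightness for smaller ℓ.** The logarithm in Theorem 1 came from counting subset sums. It is known from coin weighing that $\{0,1\}^d$ contains $\Omega(d\log d)$ vectors with distinct subset sums [13]. We need such a family in product form, so that $O(\log d)$ labels describe its members.

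Let $U=\{100,010,001\}$ and $V=\{110,011,101\}$. Both are bases of $\mathbb R^3$. For $a\ge1$, define
$$Z=\bigcup_{j=1}^a U^{j-1}\times\{100\}\times V^{a-j}.$$
Members of the $j$th part have *level* $j$. The parts are disjoint, so $|Z|=a3^{a-1}$. For $z\in Z$, let $\hat z=z_1\otimes\dots\otimes z_a$. That is, $\hat z(c)=\prod_i z_i[c_i]$ for $c\in[3]^a$.

**Lemma 5.** *The vectors $\hat z$, $z\in Z$, have distinct subset sums.*

*Proof.* Suppose that $\sum_zd_z\hat z=0$ for some nonzero $d\in\{-1,0,1\}^Z$. Choose $x$ with $d_x\ne0$ of largest level $j$. Define linear functionals on $\mathbb R^3$ as follows:

- For $i<j$, let $\varphi_i$ be the coordinate in which $x_i$ has its 1.
- Let $\varphi_j$ be the sum of the coordinates.
- For $i>j$, let $\varphi_i$ be 1 on $x_i$ and 0 on the other two members of $V$.

Applying $\varphi_1\otimes\dots\otimes\varphi_a$ gives $\sum_zd_z\prod_i\varphi_i(z_i)=0$. If $z$ has level below $j$, then all factors are integers and $\varphi_j(z_j)=2$. If $z$ has level $j$, then the product is 1 for $z=x$ and 0 otherwise. Hence $d_x$ is even, a contradiction. ∎

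**Theorem 3.** *For $2\le\ell\le2^{t/4}$, we have $g(t,\ell)=\Theta(t\ell\log\ell)$. The lower bound holds for balanced binary tables.*

*Proof.* The upper bound is Theorem 1. For $\ell\le5$, take $t$ types, each with one row of each of ℓ values. The unique optimum has $t$ output types, which suffices.

For $\ell\ge6$, put $a=\lfloor\log_3(\ell/2)\rfloor\ge1$ and $b=t-6a-1$. Then $3^a>\ell/6$ and $3^a+a+2\le\ell$. Moreover, $6a+1\le3.8\log\ell\le0.95t$, so $b\ge t/20$. Hence
$$Q:=ab3^{a-1}=\Omega(t\ell\log\ell).$$
We construct $2^Q-1$ tables and show that one of them needs more than $Q/10$ output types.

*Construction.* The $t$ labels form the groups
$$P_0=\{0\},\qquad P_i=\{i\}\times(U\cup V)\quad(i\in[a]),\qquad P_{a+1}=\{a+1\}\times[b].$$
There are $Q$ *candidates*, each with one label from every group:
$$C(z,p)=\{0,(1,z_1),\dots,(a,z_a),(a+1,p)\}\qquad(z\in Z,\ p\in[b]).$$
For $c\in[3]^a$ and $p\in[b]$, define the *test*
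$$B(c,p)=\{(i,\gamma)\in P_1\cup\dots\cup P_a:\gamma[c_i]=0\}\ \cup\ \{(a+1,p'):1\le p'<p\}.$$

The candidate $C(z,p')$ is disjoint from $B(c,p)$ exactly when $\hat z(c)=1$ and $p'\ge p$. Suppose that, for a set $Y$ of candidates, we know how many members of $Y$ avoid each test. Taking differences in $p$ gives $\sum_{z:\,C(z,p)\in Y}\hat z$ for every $p$. By Lemma 5, these numbers determine $Y$.

For each $c$, the tests $B(c,p)$ form a chain. Choose one order having all of them as prefixes. For each of the $a+2$ groups, choose an order having that group as a prefix. Add arbitrary orders until there are ℓ. For each nonempty set $Y$ of candidates, let $M_Y$ be the table generated by $Y$ and these orders, so that $N=|Y|$. Its columns are all tests and the complements of all $Q$ candidates.

*Optimal solutions.* Let $\mathcal S$ be admissible for $M_Y$. By (2), every $S_j$ meets every group. In particular, it contains label 0, which lies in no column. So a column is nonconstant on $S_j$ exactly when it meets $S_j$. We bound the two kinds of columns separately.

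1. A test $B$ contributes $h_{\mathcal S}(B)\ge h_Y(B)$ to $w(\mathcal S)$.
2. The complement of a candidate $C$ is constant on $S_j$ exactly when $S_j\subseteq C$, which forces $S_j=C$. These columns together contribute at least $N(Q-1)$, with equality exactly when every $S_j$ is a candidate.

The list $Y$ attains all these bounds. By Lemma 4, the list of any optimal solution is therefore a multiset of $|Y|$ candidates that avoids each test as often as $Y$ does. This multiset determines $Y$. By item 2, different candidates in it give different output types.

*Counting.* Suppose that every $M_Y$ has an optimal solution with at most $Q/10$ output types. Together with the empty multiset, we obtain $2^Q$ different multisets of at most $Q$ candidates, each with at most $Q/10$ different members.

Order the candidates. Each such multiset is determined by its set of members and the set of partial sums of their multiplicities. These are two subsets of size at most $Q/10$ of $Q$-element sets. With $H$ the binary entropy function, there are at most $2^{2H(1/10)Q}<2^Q$ such pairs, since $H(1/10)<0.47$. This is a contradiction. ∎

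One might prefer to measure input homogeneity by the number $T$ of different pairs (input type, value). Declaring all rows fixed gives (1) with $D=T$; this case is the known support argument [2]. The tables of Theorem 3 have $T\le t\ell$. Hence:

**Corollary 1.** *Every feasible table has an optimal solution with at most $2T\log(6\ell)$ output types. For every $\ell\ge2$, there are tables on which every optimal solution has $\Omega(T\log\ell)$ output types.*

## 3 Parameter $t_{in}$

Like the algorithm of [3], ours first guesses the output types and then assigns the rows. Write $t=t_{in}$ and
$$q=\min\bigl\{t_{out},\ 2^t-1,\ \lfloor192\,t\ell\log(6\ell)\rfloor\bigr\}.$$
Phase 1 tries all of the at most $2^{tq}$ sequences $S_1,\dots,S_q$ of nonempty sets of input types. Phase 2 solves the following problem. It has a variable $x_{r,j}$ whenever the type of row $r$ lies in $S_j$, and $\sigma(r)$ denotes the value of $r$.

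> **Diverse Row Assignment**
> **Input:** A table, integers ℓ and $s$, and sets $S_1,\dots,S_q$.
> **Question:** Are there integers $u_j\ge0$ and reals $x_{r,j}\ge0$ satisfying (3)–(6)?

$$\sum_jx_{r,j}=1\quad\text{for all }r,\tag{3}$$
$$\sum_{r:\,\sigma(r)=\sigma}x_{r,j}\le u_j\quad\text{for all }j,\sigma,\tag{4}$$
$$\sum_rx_{r,j}\ge\ell u_j\quad\text{for all }j,\tag{5}$$
$$\sum_{r,j}w(S_j)\,x_{r,j}\le s.\tag{6}$$

**Lemma 6.** *An instance of ℓ-Diversity is a YES-instance if and only if Diverse Row Assignment has a positive answer for some sequence tried in Phase 1.*

*Proof.* Given a YES-instance, apply Theorem 1 to its solution and group the rows by output type. Merge classes that draw on the same set of input types. At most $q$ classes remain, all ℓ-diverse. Let $S_j$ be the set of input types of class $j$, let $x$ indicate membership, and let $u_j$ be the class size divided by ℓ, rounded down. Pad with arbitrary sets that receive no rows and have $u_j=0$. Then (3)–(6) hold.

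Conversely, take a feasible pair $(u,x)$ and fix $u$. Constraints (3)–(5) describe a flow from the rows $r$, through nodes $(j,\sigma(r))$ and nodes $j$, to a sink. All upper and lower bounds are integers. Some integral flow therefore minimizes the left side of (6). It partitions the rows into at most $q$ classes, which are ℓ-diverse by (4) and (5). Suppress class $j$ to $R(S_j)$. ∎

Feasibility of a mixed integer linear program with $q$ integer variables can be decided in $q^{O(q)}$ time, up to a factor polynomial in the encoding length [10, 9]. Since $q<2^t$, both phases together take $2^{O(tq)}(nm)^{O(1)}$ time.

**Theorem 4.** *ℓ-Diversity can be solved in time*
$$2^{O(t_{in}\cdot\min\{t_{out},\ 2^{t_{in}},\ t_{in}\ell\log\ell\})}\cdot(nm)^{O(1)}.$$
*In particular, it is fixed-parameter tractable for $t_{in}$.*

Mixed integer programming was used for anonymization by Liang and Yuan [12]. Their parameters and those of Dondi et al. [6] bound the number of columns and the alphabet. Theorem 4 restricts neither the number of columns nor the number of sensitive values. For constant ℓ, it matches the $2^{O(t_{in}^2)}$ dependence of [3].

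For unbounded ℓ, the running time is doubly exponential. To explain this, we reduce from the following NP-complete problem [8].

> **3-Dimensional Matching**
> **Input:** Disjoint sets $W_1,W_2,W_3$, each of size ν, and triples $\mathcal T\subseteq W_1\times W_2\times W_3$.
> **Question:** Do some ν triples of $\mathcal T$ cover all elements?

**Theorem 5.** *With ℓ part of the input, ℓ-Diversity is NP-hard on balanced binary tables with $t_{in}=O(\log n)$ and unrestricted $t_{out}$. Hence it has no $2^{2^{o(t_{in})}}(nm)^{O(1)}$-time algorithm unless every problem in NP can be solved in $2^{x^{o(1)}}$ time on inputs of length $x$.*

*Proof.* The idea is to prescribe, for many sets $B$, exactly how many blocks avoid $B$. Constraints of this form are familiar from inverse frequent set mining [15]. Here a sensitive value enforces one inequality for each $B$, and the budget forces equality.

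Assume that $\nu\ge2$ and that every element lies in a triple. Put $r=\lceil\log\nu\rceil$. For $i\in[3]$, take a set $P_i$ of $2r$ new labels, and give the elements $e\in W_i$ different $r$-subsets $B_e\subseteq P_i$. With two further labels 0 and $\diamond$, let
$$I=\{\diamond\}\cup P_1\cup P_2\cup P_3,\qquad P=\{0\}\cup I.$$
For a triple τ, let $Z_\tau=\{\diamond\}\cup\bigcup_{e\in\tau}B_e$. Note that $B_e\subseteq Z_\tau$ exactly when $e\in\tau$. We use the following nonempty *tests* $B\subseteq I$, with targets $f(B)$:

1. The set $\{\diamond\}$ has target ν.
2. For every element $e$, the set $\{\diamond\}\cup B_e$ has target 1.
3. Every subset of $I$ contained in no $Z_\tau$ has target 0.

Put $N=\nu(|I|+1)$. For each test $B$, create the column $B$ and a value $\sigma_B$ with $N$ rows. Of these, $f(B)$ have label 0, and the rest are spread as evenly as possible over the labels of $B$. Each label of $B$ thus receives at least ν of them. One further value $\sigma_0$ has $N$ rows, all with label 0. Let ℓ be the number of values, and set
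$$s=\ell\sum_{B\text{ test}}\bigl(N-f(B)\bigr).$$
Since $2^{|I|}=O(\nu^6)$, the construction takes polynomial time. Also, $t_{in}\le6r+2$ and $n\ge\nu$.

Suppose that $\tau_1,\dots,\tau_\nu$ cover all elements, so that each element is covered once. Let $\mathcal S$ consist of the ν sets $P\setminus Z_{\tau_j}$ and $N-\nu$ copies of $P$. Every member contains 0, and exactly $f(B)$ members avoid each test $B$. Thus $\ell\,w(\mathcal S)=s$.

To check admissibility, let $A\subseteq P$ be nonempty. If $0\in A$, then $h_{\mathcal S}(A)=N$. Otherwise, $n_{\sigma_0}(A)=0$, and for each test $B$ there are two cases:

- If $B\subseteq A$, then $n_{\sigma_B}(A)=N-f(B)=h_{\mathcal S}(B)\le h_{\mathcal S}(A)$.
- If $A$ misses a label of $B$, then $n_{\sigma_B}(A)\le N-\nu\le h_{\mathcal S}(A)$.

Lemma 4 now gives a solution of cost $s$.

Conversely, let $\mathcal S$ be the list of a solution of cost at most $s$. Because of $\sigma_0$, every $S_j$ contains 0. Hence $w(\mathcal S)=\sum_{B\text{ test}}h_{\mathcal S}(B)$. Because of $\sigma_B$, each summand is at least $N-f(B)$, and the budget forces equality. So exactly $f(B)$ of the complements $P\setminus S_j$ contain $B$.

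In particular, exactly ν complements contain $\diamond$. Each of these lies in some $Z_\tau$, since otherwise it would itself be a test with target 0. Choose one such triple for each of the ν complements. For every element $e$, one of these complements contains $\{\diamond\}\cup B_e$, so the chosen triple contains $e$. Thus ν triples cover all elements.

Finally, $t_{in}=O(\log\nu)$, so an algorithm with the stated running time would solve 3-Dimensional Matching in $2^{\nu^{o(1)}}$ time. Polynomial-time reductions extend this to all of NP. ∎

**Deconstructing intractability.** The reduction needs a large ℓ. By Theorem 4, instances with $t_{in}=O(\log n)$ and $\ell=n^{o(1)}$ can be solved in $2^{n^{o(1)}}m^{O(1)}$ time.

Our lower bounds on $t_{out}$ also depend on the fact that adding rows can destroy diversity. Suppose instead that a privacy condition is preserved when rows are added to a class, as it is for k-anonymity and p-sensitivity. Take an optimal solution with the fewest output types, and let each input type select a cheapest output type that it matches. An unselected output type could be dissolved by sending its rows to their selected types, at no extra cost. This recovers the bound $t_{out}\le t_{in}$ of [3].

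On the other hand, the lower bounds are not specific to the frequency variant. In a balanced table, a set of rows is ℓ-diverse exactly when its values are uniformly distributed over all ℓ values. This is equivalent to having entropy at least $\log\ell$, and also to having the same distribution as the whole table. Hence:

**Proposition 2.** *The lower bounds of Theorems 2, 3, and 5 and of Proposition 1 also hold for entropy ℓ-diversity [14] and for t-closeness [11] with threshold 0.*

## 4 Conclusion

Optimal ℓ-diverse suppression can make a table much less homogeneous. For $2\le\ell\le2^{t_{in}/4}$, the number of row types grows by a factor of $\Theta(\ell\log\ell)$ in the worst case. For sufficiently large ℓ, it can reach $2^{t_{in}}-1$. Few input types still give fixed-parameter tractability, but for unbounded ℓ the price is doubly exponential under the assumption of Theorem 5.

We have not determined the order of $g(t,\ell)$ between $\ell=2^{t/4}$ and $\ell=\binom t{\lfloor t/2\rfloor}$. It also remains open whether Theorem 1 has an analogue for entropy ℓ-diversity, where Lemma 1 is not available.
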